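\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathfrak{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\tr}{tr}

\title[Sharp Tensor Ranks in $L_q$]{Sharp Tensor Ranks in $L_q$ for Two\\
High-Dimensional Elliptic Model Problems}
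\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dahmen, DeVore, Grasedyck and S\"uli showed that inverting a Laplace-like operator in $d$ variables to
accuracy $\ve$ multiplies tensor ranks by at most $CL^2$, where $L=\log(1/\ve)$ and $C$ does not depend on
$d$. Their theorem concerns Hilbertian Sobolev norms and data with some excess regularity. We determine
how far it extends beyond Hilbert norms. For the Neumann operator $I-\Delta$ on the unit cube, real rank-one
data of unit $L_q$ norm, errors in $L_q$ and small $\ve$, the worst-case rank is, up to absolute constants,
\[
L^2+L^{3/2}\min\{d,q'\}^{1/2}\quad(1\le q\le2),\qquad
L^2\log\big(2+\min\{d/L,\,q/\log L\}\big)\quad(2<q\le\infty).
\]
Here $q'$ is the conjugate exponent, and the second lower bound is proved for
$\ve\le(\log\min\{d,q\})^{-C}$. For this operator the dimension-independent theorem holds in the
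$L_q$-Sobolev scale if and only if $1<q<\infty$. We also show that, for $-\Delta u=1$ with zero boundary
values and any fixed $r$, the relative maximum-norm error of best rank-$r$ approximation tends to exactly
$1/(2r+1)$ as $d\to\infty$. In this limit no tensor of rank $r$ improves on the midpoint rule.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Low-rank methods for partial differential equations in many variables rest on the expectation that
nearly separable data produce nearly separable solutions. The expectation is best understood for operators
$\cB$ that are sums of operators acting on one variable each. For these, $\e^{-t\cB}$ preserves rank one, and
so every quadrature rule for $\cB^{-1}=\int_0^\infty\e^{-t\cB}\dd t$ gives a rank bound. Grasedyck \cite{Gr}
used this observation for matrices. Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS} combined it with the
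exponential sums of Braess and Hackbusch \cite{BH} to obtain a regularity theorem for the continuous
problem. By \cite[Proposition~1 and Theorem~4]{DDGS}, if the data are slightly more regular than the error
norm requires, then solving to accuracy $\ve$ multiplies ranks by at most
\begin{equation}\label{eq:ddgs}
C\,L^2,\qquad L:=\log(1/\ve),
\end{equation}
with $C$ independent of the number $d$ of variables.

All norms in that theorem are built on $L_2$, and its proof uses Parseval's identity. The applications that
motivate it suggest other norms as well. The solution of a Fokker--Planck equation is a probability density,
whose error is naturally measured in $L_1$. The solution of $-\Delta u=1$, an example discussed in
\cite[\S5]{DDGS}, is a mean exit time, which one wants to know pointwise. On a high-dimensional cube a small
$L_2$ error says little about point values, and the $L_2$ norm of a product density can be exponentially large
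in $d$. Neither question can therefore be reduced to \eqref{eq:ddgs} by an embedding.

\emph{Our aim is to find the exponents $q$ for which the dimension-independent bound \eqref{eq:ddgs}
survives in $L_q$, and to determine what replaces it for the others.}

An informal example indicates why something has to change. The heat kernel on $\R^d$ at time $t$ is a
rank-one function, and most of its mass lies in the shell $|x|^2=2dt\,(1+\mathcal O(d^{-1/2}))$. Two heat
kernels are thus almost disjointly supported once their times differ, in relative terms, by a large multiple of
$d^{-1/2}$. A quadrature rule that is accurate in $L_1$ should then need about $\sqrt d$ nodes. This does not
exclude better approximations of a different form, and it does not reveal how $d$, $q$ and $\ve$ interact.
We settle both points by lower bounds that apply to arbitrary tensors, together with matching upper bounds.

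Later work on low-rank approximability has largely stayed with Hilbert norms; see the survey \cite{BD}, the
dimension-independent bounds for nearest-neighbor operators in \cite{KU,GMSU}, and the singular value
estimates for Sylvester equations in \cite{BT,TW}. In view of the latter, the order $L^2$ for $q=2$ is to be
expected; our concern is the dependence on $q$ and $d$. Gaussian expansions of the high-dimensional Green's
function are constructed in \cite{BMY}, where their length is observed to depend weakly on $d$. In the
maximum norm, Budzinskiy \cite{Bu} gives upper bounds on tensor-train ranks, with constants that depend on
the order of the tensor. We know of no earlier lower bound which shows that, for a Laplace-like operator and
rank-one data, ranks in some $L_q$ must grow with $d$.

The model problem $\cB=I-\Delta$ with Neumann boundary conditions is set up in \S\ref{sec:setting}. In
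\S\ref{sec:main} we state the main result, Theorem~\ref{thm:main}, which gives the order of the worst-case
rank for real rank-one data and small $\ve$. For $q\le2$ there is no further restriction. For $q>2$ the lower
bound needs $\ve\le(\log\min\{d,q\})^{-C}$. The upper bounds are proved in \S\ref{sec:upper}. Their main
ingredient is an inequality which bounds the growth of the heat flow at complex times by its decay at real
times, and which is stable under tensor products. The lower bounds are proved in \S\ref{sec:lower}.

In \S\ref{sec:sobolev} we return to the Sobolev setting of \cite{DDGS}. For our operator, \eqref{eq:ddgs}
extends to every $1<q<\infty$, and it fails for $q=1$ and $q=\infty$ whatever the excess regularity. In
\S\ref{sec:torsion} we treat $-\Delta u=1$ with Dirichlet conditions in the maximum norm. There we find the
limit of the best relative rank-$r$ error, for fixed $r$ and $d\to\infty$, including the constant. Some
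remaining questions are listed in \S\ref{sec:conclusion}.

\section{The General Setting}\label{sec:setting}

\subsection{The model problem}
Let $D:=(0,1)^d$ with $d\ge2$, let $1\le q\le\infty$, and let $1/q+1/q'=1$. We write $\|\cdot\|_q$ for the
$L_q$ norm on a unit cube of any dimension. Unless a dependence is indicated, $c$ and $C$ denote positive
absolute constants, and $A\asymp B$ means $cB\le A\le CB$. Data and approximants are real-valued.

For $\re z>0$ put $p_z(y):=(4\pi z)^{-1/2}\e^{-y^2/(4z)}$. The Neumann heat semigroup on $(0,1)$ is
$P_zg=p_z*g$, where $g$ is extended to an even $2$-periodic function. Its tensor power
$\bP_z:=P_z\otimes\cdots\otimes P_z$ is holomorphic in $z$ as an operator on the complex space $L_q(D)$, and
it is a contraction for real $z$. The operator $\cB:=I-\Delta$ with homogeneous Neumann boundary conditions
satisfies
\begin{equation}\label{eq:inverse}
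\e^{-t\cB}=\e^{-t}\bP_t,\qquad \cB^{-1}f=\int_0^\infty\e^{-t}\,\bP_tf\dd t .
\end{equation}
It belongs to the class studied in \cite{DDGS}, with component operators $d^{-1}-\partial_j^2$. Solving
$\cB u=f$ is one implicit Euler step for the simplest Fokker--Planck equation. The norm of $\cB^{-1}$ on $L_q(D)$
equals one for all $q$ and $d$, so that an absolute error tolerance has the same meaning in every dimension.

\subsection{Ranks}
A function has \emph{rank} at most $r$ if it is a sum of $r$ products $v_1\otimes\cdots\otimes v_d$ of univariate
functions. It has \emph{tensor-train rank} at most $r$ if, for each $k<d$, it is a sum of $r$ products of a
function of $(x_1,\dots,x_k)$ and a function of $(x_{k+1},\dots,x_d)$. The same definitions apply to finite
arrays. The tensor-train rank never exceeds the rank.

\begin{definition}
We denote by $r_q(\ve,d)$ the smallest $r$ with the following property: for every rank-one $f$ with
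$\|f\|_q\le1$ there is a $v$ of rank at most $r$ such that $\|\cB^{-1}f-v\|_q\le\ve$.
\end{definition}

Proposition~1 of \cite{DDGS} gives $r_2(\ve,d)\le CL^2$. In the terminology of that paper, data and errors in
$L_2$ correspond to an excess regularity of order two.

\subsection{Quadrature}
All our upper bounds, except the one in Theorem~\ref{thm:torsion}, use the following standard estimate.

\begin{lemma}\label{lem:gauss}
Let $I$ be a compact interval and $0<\theta\le1$. Suppose that $F$ takes values in a Banach space and is
holomorphic, with $\|F\|\le M$, at all points within distance $\theta|I|$ of $I$. Then the $n$-point Gauss rule on
$\lceil1/\theta\rceil$ equal subintervals approximates $\int_IF$ with error at most $4^{1-n}M|I|$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, $F$ differs on each subinterval by at most $M\sum_{j\ge2n}2^{-j}=2M4^{-n}$ from its
Taylor polynomial of degree $2n-1$ at the midpoint. The rule integrates this polynomial exactly and has
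positive weights.
\end{proof}

\section{A Sharp Rank Bound in \texorpdfstring{$L_q$}{Lq}}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $\ve_0,C_*>0$ such that the following holds for all $d\ge2$ and
$0<\ve\le\ve_0$, with $L=\log(1/\ve)$.

\noindent{\rm(i)} If $1\le q\le2$, then
\begin{equation}\label{eq:main1}
r_q(\ve,d)\asymp L^2+L^{3/2}\min\{d,q'\}^{1/2}.
\end{equation}

\noindent{\rm(ii)} If $2<q\le\infty$ and $\ve\le(\log\min\{d,q\})^{-C_*}$, then
\begin{equation}\label{eq:main2}
r_q(\ve,d)\asymp L^2\log(2+\nu),\qquad \nu:=\min\Big\{\frac dL,\frac q{\log L}\Big\}.
\end{equation}
The upper bound in \eqref{eq:main2} holds for all $\ve\le\ve_0$.

The upper bounds are attained by sums $\sum_k\omega_k\bP_{t_k}f$ with $\omega_k>0$ and $\sum_k\omega_k\le1$. The
lower bounds also hold for the tensor-train rank of the approximant.
\end{theorem}

At the two ends of the scale the theorem reads
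\[
r_1(\ve,d)\asymp L^2+\sqrt d\,L^{3/2},\qquad r_\infty(\ve,d)\asymp L^2\log(2+d/L),
\]
the latter for $\ve\le(\log d)^{-C_*}$. In particular, even the fixed accuracy $\ve_0$ in $L_1$ requires rank of
order $\sqrt d$. For each fixed $1<q<\infty$ the dependence on $d$ saturates, at $d\approx q'$ if $q\le2$ and at
$d\approx qL/\log L$ if $q>2$.

The approximants in the upper bounds preserve positivity, and they are stable in the sense of \cite{DDGS},
since their summands have norm at most one. The lower bounds assume no stability. Hence allowing large
cancelling terms, or passing to the tensor-train format, does not improve the order of the rank.

\section{Proof of Theorem \ref{thm:main}: Upper Bounds}\label{sec:upper}

\subsection{Rank-one tensors at complex times}
By Lemma~\ref{lem:gauss}, we have to bound $\bP_zf$ in as wide a sector as possible. Part (ii) of the next lemma
shows that $\bP_zf$ can be large only at time scales on which $\bP_tf$ decays quickly. It does not involve $d$.

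\begin{lemma}\label{lem:complex}
Let $0<\theta\le1/16$, $t>0$, and $z=t/(1+i\eta)$ with $-\theta\le\eta\le\theta$. Put $\tau:=\theta^2$ if $q\le2$, and
$\tau:=6\e^{-1/(8\theta)}$ if $q>2$. Let $f\ne0$ be a real rank-one function in $L_q(D)$.

\noindent{\rm(i)} For $1\le q\le\infty$ one has $\|\bP_zf\|_q\le\e^{2d\tau}\|f\|_q$.

\noindent{\rm(ii)} For $1<q<\infty$ one has
\[
\|\bP_zf\|_q\le\|f\|_q\bigg(\frac{\|f\|_q}{\|\bP_{2t}f\|_q}\bigg)^{\kappa},\qquad
\kappa:=\begin{cases}Cq'\tau,&q\le2,\\ C\e^{3q\tau},&q>2.\end{cases}
\]
\end{lemma}

\begin{proof}
Both inequalities are multiplicative under tensor products. It therefore suffices to treat one real function
$g$ of one variable. Note that $\tau\le1$, that $\int p_z=1$, and that
\[
p_z(y)=(1+i\eta)^{1/2}\e^{-i\eta y^2/(4t)}p_t(y),\qquad p_t(y)=\sqrt2\,\e^{-y^2/(8t)}p_{2t}(y).
\]
The $\eta$-derivative of $p_z/p_t$ at $\eta=0$ is purely imaginary. Taylor's formula in $\eta$ thus gives the last two
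of the estimates
\begin{equation}\label{eq:kernel}
|p_z|=(1+\eta^2)^{1/4}p_t\le2\e^{-y^2/(8t)}p_{2t},\qquad
|p_z-p_t|\le C\theta\,p_{2t},\qquad|\re p_z-p_t|\le C\theta^2p_{2t}.
\end{equation}
Fix $x$, and put $G(y):=g(x-y)$ and $m:=\int p_{2t}G=P_{2t}g(x)$.

\smallskip\noindent\emph{Step 1: a splitting.} We construct a probability density $k\le2p_{2t}$, a kernel $\rho$
with $\int\rho=0$, and a decomposition $P_zg(x)=w_0+w_1$ with $w_1=\int\rho G$, such that
\begin{equation}\label{eq:split}
|w_0|^q\le\int k|G|^q,\qquad \re p_z=k+\re\rho,\qquad
|\rho|\le C\sqrt\tau\,p_{2t},\qquad|\re\rho|\le C\tau\,p_{2t},
\end{equation}
and such that at least one of $w_0,w_1$ is real. For $q=\infty$ the first inequality is to be read as
$|w_0|\le\|g\|_\infty$.

For $q\le2$ we take $k:=p_t$, $\rho:=p_z-p_t$ and $w_0:=P_tg(x)$. Both \eqref{eq:split} and (i) follow from
\eqref{eq:kernel} and Jensen's inequality.

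Let $q>2$. Where $\theta y^2\le t$, we have $|\arg p_z|\le\frac1{32}+\frac14$ and hence $\re p_z\ge2|\im p_z|$.
Elsewhere $|p_z|\le\frac\tau3p_{2t}$ by \eqref{eq:kernel}. So $\re p_z+\tau p_{2t}\ge2|\im p_z|$ everywhere, and
\[
k:=\frac{\re p_z+\tau p_{2t}}{1+\tau}
\]
is a probability density with $|\im p_z|\le k\le2p_{2t}$. Put $\rho:=\tau(k-p_{2t})$, $a:=\int kG$, and
$w_0:=a+i\int(\im p_z)\,G$. Then $w_1=\tau(a-m)$ is real. Since $\im p_z$ has integral zero and $G$ is real,
\[
|w_0|^2\le a^2+\Big(\int k\,|G-a|\Big)^2\le a^2+\int k\,(G-a)^2=\int kG^2 .
\]
This gives \eqref{eq:split}. Taking $L_q$ norms in $x$, we obtain $\|P_zg\|_q\le(1+2\tau)\|g\|_q$, which proves (i).

\smallskip\noindent\emph{Step 2: the defect in Jensen's inequality.} From now on $1<q<\infty$. Put
$\Phi(w):=|w|^q$ and, for real $s$, $\Psi(s):=\Phi(s)-\Phi(m)-\Phi'(m)(s-m)\ge0$. Define
\[
V:=\int p_{2t}|G-m|,\qquad S^q:=\int p_{2t}|G|^q,\qquad E:=\int p_{2t}\Psi(G)=S^q-|m|^q .
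\]
Suppose that $m\ne0$. On the complex disc $\mathcal D:=\{|w-m|\le|m|/(2q)\}$ the ratio $|w|^{q-2}/|m|^{q-2}$
lies in $[\frac12,2]$. Write $\xi:=q|s-m|/|m|$ and recall that $q(q-1)=q^2/q'$. Then
$\Psi(s)\ge|m|^q\xi^2/(4q')$ for $\xi\le\frac12$. By convexity, $\Psi(s)\ge|m|^q\xi/(8q')$ for $\xi\ge\frac12$. The
function $\xi^2/(1+\xi)$ is convex and at most $\min\{\xi,\xi^2\}$, so Jensen's inequality yields
\begin{equation}\label{eq:defect}
E\ge\frac{|m|^q}{8q'}\,\frac{\Xi^2}{1+\Xi},\qquad\Xi:=\frac{qV}{|m|}.
\end{equation}

\smallskip\noindent\emph{Step 3: a pointwise inequality.} We claim that
\begin{equation}\label{eq:pointwise}
|P_zg(x)|^q\le\int(\re p_z)|G|^q+\kappa E .
\end{equation}

\noindent{\bf Case $V<|m|/(8q)$:} Here $q^2|m|^{q-2}V^2\le Cq'E$ by \eqref{eq:defect}. We have $|w_0-m|\le4V$ and
$|w_0+w_1-m|\le2V$, so both points lie in $\mathcal D$. On $\mathcal D$ the Hessian of $\Phi$, viewed as a function on
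$\R^2$, has norm at most $2q^2|m|^{q-2}$. Moreover, $|w_1|\le C\sqrt\tau\,V$ and $|\re w_1|\le C\tau V$. Because
$w_0$ or $w_1$ is real, $\nabla\Phi(w_0)\cdot w_1=\partial_1\Phi(w_0)\re w_1$. Taylor's formula at $w_0$, followed by
a comparison of $\partial_1\Phi(w_0)$ with $\Phi'(m)$, gives
\[
\Phi(w_0+w_1)\le\Phi(w_0)+\Phi'(m)\re w_1+C\tau q^2|m|^{q-2}V^2 .
\]
Since $\int\rho=0$,
\[
\Phi'(m)\re w_1=\int(\re\rho)|G|^q-\int(\re\rho)\Psi(G)\le\int(\re\rho)|G|^q+C\tau E .
\]
Together with \eqref{eq:split}, this proves \eqref{eq:pointwise} with $Cq'\tau$ in place of $\kappa$. That suffices for
all $q$, because $q'\tau\le2$ when $q>2$.

\noindent{\bf Case $V\ge|m|/(8q)$:} Here $S^q=E+|m|^q\le Cq'E$, by \eqref{eq:defect} if $m\ne0$ and trivially
otherwise. For $q\le2$, \eqref{eq:kernel} gives
\[
|P_zg(x)|^q\le(1+\theta^2)\int p_t|G|^q\le\int(\re p_z)|G|^q+C\tau S^q .
\]
For $q>2$ we have $|w_0|\le2^{1/q}S$ and $|w_1|\le3\tau S$. Hence $|P_zg(x)|^q\le2\e^{3q\tau}S^q$, while
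$\int(\re p_z)|G|^q\ge-2S^q$. In both ranges \eqref{eq:pointwise} follows.

\smallskip\noindent\emph{Step 4: integration.} We integrate \eqref{eq:pointwise} in $x$ over a period. With
$\lambda:=\log(\|g\|_q/\|P_{2t}g\|_q)$, the result is
\[
\|P_zg\|_q^q\le\|g\|_q^q\,\big(1+\kappa(1-\e^{-q\lambda})\big)\le\|g\|_q^q\,\e^{\kappa q\lambda},
\]
which is (ii).
\end{proof}

\subsection{The choice of nodes}
Let $f$ be of rank one with $\|f\|_q=1$, and set
\[
\theta^{-1}:=16+\big(\min\{d,q'\}/L\big)^{1/2}\quad\text{if }q\le2,\qquad
\theta^{-1}:=8\log\big(18(2+\nu)\big)\quad\text{if }q>2 .
\]
In the first case $\tau\min\{d,q'\}\le L$, and in the second $3\tau\nu\le1$. In either case,
\begin{equation}\label{eq:either}
d\tau\le L,\qquad\text{or else}\qquad 1<q<\infty\ \text{ and }\ \kappa\le CL .
\end{equation}
Both upper bounds in Theorem~\ref{thm:main} follow once we show that $CL^2/\theta$ terms suffice.

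The function $N(t):=\|\bP_tf\|_q$ is continuous and nonincreasing for $t>0$, and $N(0+)=1$. Let $T$ be the
largest $t\le\log(4/\ve)$ with $N(t)\ge\ve/4$. The part of the integral \eqref{eq:inverse} over $(T,\infty)$ has
norm at most $\e^{-T}N(T)\le\ve/4$.

Partition $(0,T)$ into the intervals $[2^{-j-1}T,2^{-j}T]$, $j\ge1$, and their mirror images with respect to $T/2$.
Discarding those with $j>CL$ causes an error of at most $\ve/4$. Divide each remaining interval into twelve
equal parts. This leaves $\mathcal O(L)$ intervals $I=[s,s+\ell]$. The enlarged intervals $[s-2\ell,s+6\ell]$ lie in
$(0,T)$ and have bounded overlap. Consequently,
\begin{equation}\label{eq:budget}
\sum_I(1+\lambda_I)\le CL+C\log\frac1{N(T)}\le CL,\qquad\text{where }\ \lambda_I:=\log\frac{N(s-2\ell)}{N(s+6\ell)} .
\end{equation}

Let $w\in\C$ be within distance $\theta\ell$ of $I$. Then $w-(s-2\ell)=t/(1+i\eta)$ with $|\eta|\le\theta$ and
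$0<t\le4\ell$. We apply Lemma~\ref{lem:complex} to the rank-one function $\bP_{s-2\ell}f$. By \eqref{eq:either},
\[
\|\e^{-w}\bP_wf\|_q\le\exp\big(CL(1+\lambda_I)\big).
\]
By Lemma~\ref{lem:gauss}, $CL(1+\lambda_I)/\theta$ nodes suffice to integrate over $I$ with error at most
$\ve|I|/(2\log(4/\ve))$. These errors add up to at most $\ve/2$, and by \eqref{eq:budget} the total number of
nodes is at most $CL^2/\theta$.

The coefficient $\omega_k$ of $\bP_{t_k}f$ is a Gauss weight times $\e^{-t_k}$. Gauss rules underestimate the integral of
$\e^{-t}$, whose even derivatives are positive. Hence $\sum_k\omega_k\le1$.\qed

\section{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{sec:lower}

Throughout this section $K:=\lfloor c_1L\rfloor$, where $c_1\le1/6$ is a small absolute constant. The constants
$C$ in expressions of the form $\e^{\pm CK}$ will not depend on $c_1$. We can therefore choose $c_1$ so small
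that each of the three error bounds $\e^{-CK}$ obtained below exceeds $\ve$. We then choose $\ve_0$ so that $K$
is as large as needed.

\subsection{Test functions localized in time}
Our data have the form
\begin{equation}\label{eq:data}
f=g^{\otimes2n}\otimes1^{\otimes(d-2n)},\qquad 2n\le d,\quad g\in L_\infty(0,1).
\end{equation}
With $F_t:=(P_tg)^{\otimes n}$, the solution is $u=\int_0^\infty\e^{-t}F_t\otimes F_t\otimes1\dd t$. We shall find many
test functions $\varphi$ for which the functions $t\mapsto\int F_t\varphi$ are linearly independent in a quantitative
sense.

Let $Q_0,Q_1,\dots$ be the orthonormal polynomials of $L_2(\frac14,\frac34)$. By their three-term recurrence there
is an absolute $C_1\ge1$ with the following property. For $j<K$, the moduli of the monomial coefficients of $Q_j$
sum to at most $C_1^K$, and so do those of $(y(1-y))^KQ_j(y)$. We fix $\beta:=1/(100C_1)$.

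\begin{definition}
Functions $y_1,\dots,y_M:(0,1]\to[0,1]$ are called \emph{$A$-separated} if there are compact intervals
$J_1,\dots,J_M\subset(0,1]$ such that, for each $\ell$,
\begin{itemize}
\item $y_\ell$ is a $C^1$ bijection from $J_\ell$ onto $[\frac14,\frac34]$, with $|y_\ell'|\le A$ on $J_\ell$;
\item $y_k(1-y_k)\le\beta$ on $J_\ell$ for all $k\ne\ell$.
\end{itemize}
We write $J:=\bigcup_\ell J_\ell$.
\end{definition}

\begin{lemma}\label{lem:test}
Let $y_1,\dots,y_M$ be $A$-separated, and let $\alpha,\delta>0$ satisfy $4\delta M\sqrt R\le\alpha$. Suppose that
continuous functions $\psi_1,\dots,\psi_R:[0,1]\to\C$ and complex functions $\varphi_{\ell,j}$ on $(0,1)^n$ satisfy
\begin{itemize}
\item[\rm(a)] $\int_{1/4}^{3/4}|\sum_ja_j\psi_j(y)|^2\dd y\ge\alpha^2|a|^2$ for all $a\in\C^R$;
\item[\rm(b)] $|\psi_j(y)|\le\delta$ whenever $y(1-y)\le\beta$;
\item[\rm(c)] $\|\varphi_{\ell,j}\|_{q'}\le\Lambda$, and $|\int F_t\varphi_{\ell,j}-\psi_j(y_\ell(t))|\le\delta$ for $t\in J$.
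\end{itemize}
Then every $v\in L_q(D)$ of tensor-train rank at most $MR/2$ satisfies
\[
\|u-v\|_q\ge\frac{\alpha^2}{22\,AM^2R\Lambda^2},\qquad\text{and, if }q=1,\qquad
\|u-v\|_1\ge\frac{\alpha^2}{22\,AM\Lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $a=(a_{\ell,j})\in\C^{MR}$, and put $W(t):=\sum_{\ell,j}a_{\ell,j}\int F_t\varphi_{\ell,j}$. Choose $\ell$ so that the block
$a_\ell\in\C^R$ has the largest Euclidean norm. By (b) and (c), $W$ differs on $J_\ell$ from
$\sum_ja_{\ell,j}\psi_j(y_\ell(t))$ by at most $2\delta M\sqrt R\,|a_\ell|\le\frac\alpha2|a_\ell|$. The substitution $y=y_\ell(t)$ and
(a) now give
\begin{equation}\label{eq:gram}
\int_0^1|W|^2\dd t\ge\frac1A\int_{J_\ell}|W|^2|y_\ell'|\dd t\ge\frac{\alpha^2}{4A}|a_\ell|^2\ge\gamma|a|^2,
\qquad\gamma:=\frac{\alpha^2}{4AM}.
\end{equation}

Let $\varphi$ be the column vector of all $\varphi_{\ell,j}$. Write $x'$ and $x''$ for the first and the second group of $n$
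variables, and define the $MR\times MR$ matrix
\[
\mathcal M(w):=\int_Dw(x)\,\varphi(x')\varphi(x'')^*\dd x .
\]
By \eqref{eq:gram}, $\mathcal M(u)$ is Hermitian with eigenvalues at least $\gamma/\e$. The matrix $\mathcal M(v)$ has rank at
most $MR/2$. If $\Pi$ is the orthogonal projection onto its kernel, then
\[
\frac{\gamma MR}{2\e}\le\tr\big(\mathcal M(u-v)\Pi\big)\le\int_D|u-v|\,|\varphi(x')|\,|\varphi(x'')|\dd x
\le\|u-v\|_q\,\big\||\varphi|\big\|_{q'}^2 .
\]
The last factor is at most $(MR\Lambda)^2$ in general, and at most $MR\Lambda^2$ if $q'=\infty$.
\end{proof}

\begin{corollary}\label{cor:moments}
Let $y_1,\dots,y_M$ be $\e^{CK}$-separated, with $M\le2^K$. Suppose that for each $\ell\le M$ and $1\le j\le3K$ there is a
function $\phi_{\ell,j}$ with
\[
\|\phi_{\ell,j}\|_{q'}\le\e^{CK},\qquad\Big|\int F_t\phi_{\ell,j}-y_\ell(t)^j\Big|\le\beta^K\quad(t\in J).
\]
Then $\|u-v\|_q\ge\e^{-C'K}$ for every $v$ of tensor-train rank at most $MK/2$, where $C'$ depends only on $C$.
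\end{corollary}

\begin{proof}
Take $R:=K$ and $\psi_j(y):=(y(1-y))^KQ_{j-1}(y)$. Obtain $\varphi_{\ell,j}$ by replacing each monomial $y^k$ in $\psi_j$ by
$\phi_{\ell,k}$. Then (a)--(c) hold with $\alpha=(3/16)^K$, $\delta=(C_1\beta)^K=100^{-K}$ and $\Lambda=C_1^K\e^{CK}$. Finally,
$4\delta M\sqrt K\le(16/100)^K\le\alpha$.
\end{proof}

\subsection{The bound \texorpdfstring{$cL^2$}{cL2} for all \texorpdfstring{$q$}{q}}\label{ss:two}
Fix an integer $b\ge1/\beta$ with $(3/4)^{b^2}\le\beta$ and $(1/4)^{1/b^2}\ge1-\beta$. The functions
\begin{equation}\label{eq:yexp}
y_\ell(t):=\e^{-\pi^2k_\ell^2t},\qquad k_\ell:=b^{K+\ell},\qquad\ell=1,\dots,M:=K,
\end{equation}
satisfy $y_{\ell+1}=y_\ell^{b^2}$ and are therefore $\pi^2b^{4K}$-separated. Let $g$ be the uniform probability density on
$(0,b^{-4K})$. For integers $1\le k\le b^{3K}$ we have $\int g(x)\cos(\pi kx)\dd x\ge\frac12$. A suitable multiple $X_k$ of
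$\cos(\pi kx)$ thus satisfies
\begin{equation}\label{eq:X}
|X_k|\le2,\qquad\int_0^1(P_tg)\,X_k=\e^{-\pi^2k^2t}.
\end{equation}

Take $n=1$, and let $\phi_{\ell,j}:=X_k$ with $k:=\lceil\sqrt j\,k_\ell\rceil$. Since
$|\e^{-\lambda t}-\e^{-\mu t}|\le|\log(\lambda/\mu)|$ for all $\lambda,\mu,t>0$, the integral in \eqref{eq:X} differs from $y_\ell(t)^j$ by
at most $2/k_\ell\le\beta^K$. Corollary~\ref{cor:moments}, applied with $q=1$, shows that
$\|u-v\|_1\ge\e^{-CK}$ whenever $v$ has tensor-train rank at most $K^2/2$. For every $q$ we have
$\|u-v\|_q\ge\|u-v\|_1$ and $\|f\|_q\le b^{8K}$. Hence the error is still at least $\e^{-CK}$ after $f$ is normalized
in $L_q$, and
\begin{equation}\label{eq:L2}
r_q(\ve,d)\ge cL^2,\qquad1\le q\le\infty .
\end{equation}

\subsection{The range \texorpdfstring{$1\le q\le2$}{q at most 2}}
We keep $g$ and the functions \eqref{eq:yexp}, but now take $n:=\lfloor\frac12\min\{d,q'\}\rfloor$. This choice ensures
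that
\begin{equation}\label{eq:fq}
\|f\|_q=(b^{4K})^{2n/q'}\le b^{4K}.
\end{equation}
If $n<10^5K$, the lower bound in \eqref{eq:main1} follows from \eqref{eq:L2}. So we assume that $n\ge10^5K$ and set
$R:=\lceil\sqrt{nK}\,\rceil$. Then $K\le R\le n/200$.

We first reproduce oscillating functions of $y_\ell(t)$. To do so we let the number of variables used by a test
function have a Poisson distribution, a familiar device in probability. With $\lambda:=n/8$ and
$|\omega|\le6\pi R\le\lambda$, put
\[
\varphi_\ell^\omega(x):=\e^{-\lambda}\sum_{m=0}^n\frac{\lambda^m}{m!}\prod_{k=1}^m\Big(1+\frac{i\omega}\lambda X_{k_\ell}(x_k)\Big).
\]
Since $X_{k_\ell}$ is real and bounded by $2$,
\begin{equation}\label{eq:supphi}
\|\varphi_\ell^\omega\|_\infty\le(1+4\omega^2/\lambda^2)^{n/2}\le\e^{128\,\omega^2/n}\le\e^{CK}.
\end{equation}
By \eqref{eq:X} and $\int P_tg=1$, we have $\int F_t\varphi_\ell^\omega=\e^{-\lambda}\sum_{m\le n}(\lambda+i\omega y_\ell(t))^m/m!$. Therefore
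\begin{equation}\label{eq:poisson}
\Big|\int F_t\varphi_\ell^\omega-\e^{i\omega y_\ell(t)}\Big|\le\e^{-\lambda}\sum_{m>n}\frac{(\sqrt2\lambda)^m}{m!}
\le2^{-n}\e^{(2\sqrt2-1)\lambda}\le\e^{-n/3}.
\end{equation}

Next we localize. Let $\chi_0$ be the $1$-periodic function that equals $(1-3|y-\frac12|)_+$ on $[0,1]$. The Fourier
coefficients of $\chi_0(\cdot+\frac12)$ are nonnegative and sum to one. Let $\chi$ be the periodic convolution of $\chi_0$ with
the probability density proportional to $\cos^{2R}(\pi y)$. It has the following properties.
\begin{itemize}
\item It is a trigonometric polynomial of degree at most $R$, and the moduli of its coefficients sum to at most one.
\item It converges uniformly to $\chi_0$ as $R\to\infty$. Hence $\chi\ge\frac18$ on $[\frac14,\frac34]$ for large $R$.
\item If $y\in[0,1]$ and $y(1-y)\le\beta$, then $\chi_0$ vanishes within distance $\frac1{12}$ of $y$. Since
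$\int_0^1\cos^{2R}(\pi s)\dd s\ge1/(2R+1)$, it follows that $0\le\chi(y)\le(2R+1)\cos^{2R}(\pi/12)$.
\end{itemize}

Put $\psi_j(y):=\chi(y)\e^{4\pi ijy}$ for $j=1,\dots,R$. The exponentials are orthogonal on $[\frac14,\frac34]$, so (a) holds with
$\alpha=\frac1{12}$. Each $\psi_j$ is a combination of functions $\e^{i\omega y}$ with $|\omega|\le6\pi R$. Let $\varphi_{\ell,j}$ be the same
combination of the $\varphi_\ell^\omega$. By \eqref{eq:supphi} and \eqref{eq:poisson}, conditions (b) and (c) hold with
$\Lambda=\e^{CK}$ and $\delta=C\e^{-cR}$. Since $M=K\le R$, we have $4\delta M\sqrt R\le\alpha$ for large $K$.

The $L_1$ estimate of Lemma~\ref{lem:test} does not involve $R$. It gives $\|u-v\|_q\ge\|u-v\|_1\ge\e^{-CK}$ for all $v$ of
tensor-train rank at most $KR/2$. In view of \eqref{eq:fq},
\[
r_q(\ve,d)\ge\tfrac12KR\ge cL^{3/2}\min\{d,q'\}^{1/2}.
\]
Together with \eqref{eq:L2}, this completes the proof of (i).\qed

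\subsection{The range \texorpdfstring{$2<q\le\infty$}{q greater than 2}}
Here we use the fact that a product of many survival probabilities drops abruptly from one to zero. This is the
mechanism of the cutoff phenomenon for product processes; see \cite{BLY}. It allows us to fit about $\log\nu$
separated functions into each dyadic range of times.

By \eqref{eq:L2}, we may assume that $\nu$ exceeds a large absolute constant. Put
\[
h:=\lfloor\sqrt\nu\rfloor,\qquad n:=3Kh,\qquad M:=K\lfloor\log h\rfloor .
\]
Then $2n\le6K\nu\le d$. The hypothesis on $\ve$ gives $\log h\le\log\min\{d,q\}\le\e^{L/C_*}\le2^{K/2}$ if $C_*$ is large.
In particular, $M\le2^K$.

\smallskip\noindent\emph{Step 1: one scale.} Let $S$ be the $6$-periodic function equal to $1$ on $(-2,2)$ and to $0$ on
$(2,4)$. Let $Y(s)$ be the mean of $p_s*S$ over $(-1,1)$. Then
\[
Z(s):=1-Y(s)=\int p_s(x)w(x)\dd x,
\]
where $0\le w\le1$, $w=0$ on $[-1,1]$, and $w\ge\frac12$ on $[2,4]$. For $0<s\le\frac14$ it follows that
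\begin{equation}\label{eq:Z}
\e^{-5/s}\le Z(s)\le\e^{-1/(4s)},\qquad\frac{Z(s)}{8s^2}\le Z'(s)\le\frac{CZ(s)}{s^2}.
\end{equation}
Indeed, $p_s(4)\le Z(s)\le\erfc(1/(2\sqrt s))$, and $\partial_sp_s=(\frac{x^2}{4s^2}-\frac1{2s})p_s$. For the last inequality we
also use $\int_{|x|>6}x^2p_s\le C\e^{-5/s}$. For $s\ge\frac14$ we have $Z(s)\ge c$, because $Z$ is positive and continuous and
tends to $\frac13$.

Let $y(s):=Y(s)^h$. If $y(s)(1-y(s))>\beta$, then $\beta\le hZ(s)\le\log(1/\beta)$. Since $h$ is large, this forces $s\le\frac14$,
and then \eqref{eq:Z} gives
\[
\frac1{8\log h}\le s\le\frac{10}{\log h}.
\]
On this interval $sZ'(s)/Z(s)\ge(\log h)/80$. Hence any two points $s,s'$ at which $y(1-y)>\beta$ satisfy
\begin{equation}\label{eq:window}
|\log(s/s')|\le C_2/\log h
\end{equation}
with an absolute constant $C_2$. At such points $|y'|\le hZ'\le C(\log h)^2$. Moreover, $y$ decreases strictly on
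$(0,\frac14]$ from $1$ to a value below $\frac14$.

\smallskip\noindent\emph{Step 2: many scales.} With $b$ as in \S\ref{ss:two}, put
\[
a_\ell:=b^{-K}\e^{-C_2\ell/\log h},\qquad y_\ell(t):=y(t/a_\ell^2),\qquad\ell=1,\dots,M .
\]
We have $a_\ell\ge\e^{-CK}$ and $(\log h)^2\le2^K$. By Step~1 and in particular \eqref{eq:window}, the $y_\ell$ are
$\e^{CK}$-separated, with $J\subset(0,b^{-2K}]$.

Divide $(0,1)$ into equal intervals $I_0,\dots,I_M$. Set $g:=1$ on $I_0$ and $g(x):=S(x/a_\ell)$ on $I_\ell$ for $\ell\ge1$. The
function \eqref{eq:data} then satisfies $\|f\|_q\le1$. Let $E_0$ be the middle third of $I_0$. For $\ell\ge1$, let $E_\ell$ be the
union of those intervals $a_\ell(6k-1,6k+1)$, $k\in\Z$, that lie in the middle third of $I_\ell$. Since
$|I_\ell|\ge2^{-K-1}$ and $a_\ell\le b^{-K}$, all these sets have measure at least $c/M$.

For $t\in J$, the mass of $p_t$ outside $[-|I_\ell|/3,|I_\ell|/3]$ is at most $\delta_0:=\exp(-(b/2)^{2K}/144)$. Hence the mean of
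$P_tg$ over $E_\ell$ is within $\delta_0$ of $Y(t/a_\ell^2)$ for $\ell\ge1$, and within $\delta_0$ of $1$ for $\ell=0$. All these numbers lie
in $[0,1]$. Let $\phi_{\ell,j}$ be the uniform probability density on $E_\ell^{\,jh}\times E_0^{\,n-jh}$. For large $K$,
\[
\Big|\int F_t\phi_{\ell,j}-y_\ell(t)^j\Big|\le n\delta_0\le3K\exp(2^{K/2})\,\delta_0\le\beta^K,\qquad t\in J .
\]
Finally, $h\log(CM)\le\sqrt\nu\,\log(CL\log\nu)\le C\nu\log L\le Cq$, and so
\[
\|\phi_{\ell,j}\|_{q'}\le(CM)^{n/q}\le\e^{CK}.
\]
Corollary~\ref{cor:moments} now gives $r_q(\ve,d)\ge MK/2\ge cL^2\log(2+\nu)$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Regularity Theorems in the \texorpdfstring{$L_q$}{Lq}-Sobolev Scale}\label{sec:sobolev}

Powers of $\cB$ act on cosine series as multipliers. For $s\in\R$ let $\HH^s_q:=\cB^{-s/2}L_q(D)$, with norm
$\|v\|_{s,q}:=\|\cB^{s/2}v\|_q$. For $q=2$ this is the scale used in \cite{DDGS}. The formula
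\begin{equation}\label{eq:frac}
\cB^{-\mu}=\frac1{\Gamma(\mu)}\int_0^\infty t^{\mu-1}\e^{-t\cB}\dd t,\qquad\mu>0,
\end{equation}
shows that $\cB^{-\mu}$ is a contraction on $L_q(D)$. Hence the norms increase with $s$.

We use the following theorem of Stein \cite[Chapter~III, \S2]{St}. Let a strongly continuous semigroup of
self-adjoint operators on $L_2$ be contractive on every $L_q$. Then, for $1<q<\infty$, it extends to a holomorphic
family of contractions on the complex space $L_q$ in the sector
\begin{equation}\label{eq:stein}
|\arg z|<\tfrac\pi2\big(1-|1-2/q|\big).
\end{equation}
Part (i) below is a routine consequence of this fact. Part (ii) rests on Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sobolev}
Let $s\in\R$.

\noindent{\rm(i)} Let $1<q<\infty$ and $0<\zeta\le2$. For all $d$ and $\ve\le\ve_0$ there is an operator
$\mathcal S=\sum_{k=1}^R\omega_k\e^{-t_k\cB}$ with
\[
R\le CL^2,\qquad\|\cB^{-1}-\mathcal S\|_{\HH_q^{s+\zeta}\to\HH_q^{s+2}}\le\ve .
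\]
Both $\mathcal S$ and each of its summands have norm at most $C$ from $\HH^{s'}_q$ to $\HH^{s'+2}_q$, for every $s'$. Here $C$
depends only on $q$ and $\zeta$.

\noindent{\rm(ii)} Let $q\in\{1,\infty\}$, and let $\zeta>0$ be arbitrary. There is a $c=c(s,\zeta)>0$ with the following
property. For every sufficiently small $\ve$ there are a dimension $d$ and a rank-one $f$ with $\|f\|_{s+\zeta,q}\le1$ such
that every $v$ with $\|\cB^{-1}f-v\|_{s+2,q}\le\ve$ has rank at least
\[
\ve^{-c}\quad\text{if }q=1,\qquad\qquad cL^3\quad\text{if }q=\infty .
\]
\end{theorem}

\begin{proof}
(i) In this part constants may depend on $q$ and $\zeta$, and operator norms are taken on $L_q(D)$. By
\eqref{eq:stein} and Cauchy's estimate, $\|\cB\e^{-z\cB}\|\le C/|z|$ in a sector of half the opening. Choose powers of two
$a\asymp\ve^{2/\zeta}$ and $T\asymp L$. We apply Lemma~\ref{lem:gauss} to $\cB\e^{-z\cB}$ on each of the $\mathcal O(L)$ dyadic
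intervals in $[a,T]$. This gives $\mathcal O(L^2)$ nodes $t_k$ and weights $0<\omega_k\le t_k$ with
\[
\|\cB\mathcal S-(\e^{-a\cB}-\e^{-T\cB})\|\le\ve/3 .
\]
In particular, $\|\cB\mathcal S\|\le3$ and $\|\omega_k\cB\e^{-t_k\cB}\|\le C$. By \eqref{eq:frac} with $\mu=\zeta/2\le1$,
\[
\|(I-\e^{-a\cB})\cB^{-\mu}\|\le\frac1{\Gamma(\mu)}\Big(\int_0^at^{\mu-1}\dd t+\int_a^\infty\big((t-a)^{\mu-1}-t^{\mu-1}\big)\dd t\Big)\le Ca^\mu .
\]
Hence $\|(I-\cB\mathcal S)\cB^{-\zeta/2}\|\le\ve/3+Ca^{\zeta/2}+\e^{-T}$, which is at most $\ve$ for a suitable choice of $a$ and $T$. All
the operators involved commute, so the assertions follow.

(ii) Fix an integer $k\ge1$ with $2k\ge\max\{|s+\zeta|,|s+2|\}$. Put
\[
\ve_1:=\ve^{1/(4k+2)},\qquad d:=\lceil1/\ve_1\rceil,\qquad a:=\ve_1/4 .
\]
Since $\|p_t''\|_{L_1(\R)}\le C/t$, we have $\|\cB\e^{-t\cB}\|\le Cd/t$ on every $L_q(D)$. Hence
$\|\cB^k\e^{-a\cB}\|\le\Lambda:=C(k)\ve_1^{-2k}$.

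Let $f_0$ be a rank-one function with $\|f_0\|_q\le1$ for which accuracy $\ve_1$ in $L_q$ requires rank $r_q(\ve_1,d)$. Then
$f:=\Lambda^{-1}\e^{-a\cB}f_0$ has rank one, and $\|f\|_{s+\zeta,q}\le1$. If $\|\cB^{-1}f-v\|_{s+2,q}\le\ve$, then for small $\ve$
\[
\|\cB^{-1}f_0-\Lambda\e^{-a\cB}v\|_q\le\|(I-\e^{-2a\cB})\cB^{-1}f_0\|_q+\Lambda\|\e^{-a\cB}(\cB^{-1}f-v)\|_q
\le2a+\Lambda^2\ve\le\ve_1 .
\]
The operator $\e^{-a\cB}$ does not increase ranks, so $v$ has rank at least $r_q(\ve_1,d)$. For small $\ve$ we have
$\ve_1\le(\log d)^{-C_*}$. Theorem~\ref{thm:main} therefore gives $r_1(\ve_1,d)\ge c\ve_1^{-1/2}$ and
$r_\infty(\ve_1,d)\ge c(\log(1/\ve_1))^3$.
\end{proof}

The proof of \cite[Theorem~4]{DDGS} uses only those properties of exponential sums that are listed in (i). For our
operator that theorem therefore holds in the scale $\HH_q^s$ whenever $1<q<\infty$, with constants that depend on $q$
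and $\zeta$ but not on $d$. On the other hand, rank-one data in $\HH_q^{s+\zeta}$ belong to all of its approximation
classes, and for such data it asserts the rank bound \eqref{eq:ddgs}. By (ii) it cannot hold with
dimension-independent constants for $q=1$ or $q=\infty$.

\section{The Poisson Problem with Constant Data in the Maximum Norm}\label{sec:torsion}

The data in \S\ref{sec:lower} were designed to be difficult. In the maximum norm a loss already occurs for the simplest
right-hand side. Let $u_d$ be the solution of
\[
-\Delta u_d=1\ \text{ in }D,\qquad u_d=0\ \text{ on }\partial D,
\]
and let $\sigma_r(u_d)_\infty$ be its distance in $L_\infty(D)$ from the functions of rank at most $r$. We shall see that, at
suitable points and after rescaling, $u_d$ resembles the minimum of many variables. We begin with that function.

\subsection{Approximating a minimum}
The next proof combines Ramsey's theorem with the realization of a Hankel matrix of finite rank by shift operators,
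which is classical in automata theory \cite{CP}.

\begin{lemma}\label{lem:min}
Let $\cA\subset[0,1]$ be a finite set containing $1$. Suppose that for every $m$ there is an array $T_m:\cA^m\to\R$ of
tensor-train rank at most $r$ with $|T_m(a)-\min_ia_i|\le\delta$ for all $a\in\cA^m$. Then there are real numbers
$\gamma_1,\dots,\gamma_r$ such that every point of $\cA$ is within distance $\delta$ of $\{0,\gamma_1,\dots,\gamma_r\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the dependence on position.} Consider finite words $w$ over $\cA$. Let $\min w$ denote the
smallest letter of $w$, with $\min\emptyset:=1$. For a set $\mathcal I\subset\{1,\dots,m\}$ of cardinality $|w|$, let $T_m(w;\mathcal I)$ be the
entry of $T_m$ obtained by placing the letters of $w$, in order, at the positions $\mathcal I$, and the letter $1$ elsewhere.

Fix $n$, and color each set $\mathcal I$ with at most $2n$ elements by the vector $(\lfloor nT_m(w;\mathcal I)\rfloor)_{|w|=|\mathcal I|}$. The
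number of colors is bounded independently of $m$. By Ramsey's theorem \cite{Ra}, for large $m$ there are $2n$ positions
among which the color of a subset depends only on its cardinality. For $|w|\le2n$, let $\Theta_n(w)$ be the value
$T_m(w;\mathcal I)$ for the first $|w|$ of these positions. Along a subsequence, $\Theta_n$ converges pointwise to a function
$\Theta$ on all words, and $|\Theta(w)-\min w|\le\delta$.

Let $v$ and $w$ have length at most $n$. Place $v$ among the first $n$ selected positions and $w$ among the last $n$. The
resulting entries of $T_m$ form a matrix, indexed by $(v,w)$, of rank at most $r$. They differ from $\Theta_n(vw)$ by at
most $1/n$. In the limit, all minors of order $r+1$ of the matrix $(\Theta(vw))_{v,w}$ vanish.

\smallskip\noindent\emph{Step 2: a chain of projections.} By Step~1, the functions $v\mapsto\Theta(vw)$ span a space $\mathcal V$ of
bounded functions of dimension at most $r$. We equip it with the supremum norm. For $a\in\cA$, the shift
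$(S_a\phi)(v):=\phi(va)$ is a contraction of $\mathcal V$. Let $S_w$ be the product of the shifts along the word $w$. The linear
functional $\lambda(S):=(S\Theta)(\emptyset)$ satisfies $\lambda(S_w)=\Theta(w)$.

Let $\cC_a$ be the closed convex hull of $\{S_w:\min w=a\}$. Its elements are contractions, and
\[
\cC_a\,\cC_{a'}\subset\cC_{\min\{a,a'\}},\qquad\qquad|\lambda(S)-a|\le\delta\quad\text{for }S\in\cC_a .
\]
List $\cA$ as $1=a_0>a_1>\cdots$, and put $E_0:=I\in\cC_1$. Given a projection $E_{k-1}\in\cC_{a_{k-1}}$, consider
$X:=E_{k-1}S_{a_k}E_{k-1}\in\cC_{a_k}$. This is a contraction of a finite-dimensional space. By the mean ergodic theorem, the
averages $\frac1j(X+\cdots+X^j)$ converge to a projection $E_k$. It belongs to $\cC_{a_k}$ and satisfies
\[
E_kE_{k-1}=E_{k-1}E_k=E_k .
\]
Thus $E_{k-1}-E_k$ is a projection as well. So either $E_k=E_{k-1}$, or $E_k$ has smaller rank. It follows that there are at
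most $r$ distinct nonzero operators among the $E_k$. We take the $\gamma_i$ to be the values of $\lambda$ on these operators.
\end{proof}

\subsection{The exact limit of the best error}

\begin{theorem}\label{thm:torsion}
One has $16\log d\,\|u_d\|_\infty\to1$ as $d\to\infty$, and for every fixed $r\ge1$,
\[
\lim_{d\to\infty}\frac{\sigma_r(u_d)_\infty}{\|u_d\|_\infty}=\frac1{2r+1}.
\]
The limit is the same if all functions of tensor-train rank at most $r$ are admitted.
\end{theorem}

\begin{proof}
Let $H(t,x)$ solve the heat equation on $(0,1)$ with initial value $1$ and boundary values $0$. It is the probability that a
Brownian motion with generator $\partial_x^2$, started at $x$, has not left $(0,1)$ by time $t$. We have
\[
u_d(x)=\int_0^\infty U(t,x)\dd t,\qquad U(t,x):=\prod_{j=1}^dH(t,x_j),
\]
and $U$ is nonincreasing in $t$. The reflection principle gives
\begin{equation}\label{eq:reflect}
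\erfc\Big(\frac x{2\sqrt t}\Big)\le1-H(t,x)\le2\erfc\Big(\frac x{2\sqrt t}\Big),\qquad0<x\le\tfrac12 .
\end{equation}

Put $t_d:=1/(16\log d)$. By \eqref{eq:reflect} and symmetry, $U(st_d,x)\le W_d(s):=\erf\big(\sqrt{(\log d)/s}\big)^d$ for all $x$. For
fixed $s>1$ we have $W_d(s)\le\exp(-d^{1-1/s+o(1)})$. For $s\ge2$ and $d\ge8$ we have
$W_d(s)\le2W_d(2)^{1/2}(\log d)^2s^{-2}$, because $\erf y\le2y/\sqrt\pi$. Hence $\int_1^\infty W_d\to0$, and
\begin{equation}\label{eq:rescaled}
u_d(x)/t_d=\int_0^1U(st_d,x)\dd s+o(1)\qquad\text{uniformly in }x\in D .
\end{equation}

Fix $m$, and divide the variables into $m$ consecutive blocks whose sizes differ by at most one. For $a\in(0,1]^m$, let
$x(a)\in D$ have all coordinates in the $i$th block equal to $\sqrt{a_i}/2$. By \eqref{eq:reflect},
$1-H(st_d,\sqrt{a_i}/2)=d^{-a_i/s+o(1)}$. Thus $U(st_d,x(a))$ tends to $1$ for $s<\min_ia_i$ and to $0$ for $s>\min_ia_i$. By
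\eqref{eq:rescaled} and bounded convergence,
\begin{equation}\label{eq:minlimit}
u_d(x(a))/t_d\to\min_ia_i .
\end{equation}
The choice $a=(1,\dots,1)$, together with \eqref{eq:rescaled}, shows that $\|u_d\|_\infty/t_d\to1$.

\smallskip\noindent\emph{Upper bound.} Let $s_k:=(2k-1)/(2r+1)$. For every $\xi\in[0,1]$,
\[
\Big|\xi-\frac2{2r+1}\,\#\{1\le k\le r:s_k<\xi\}\Big|\le\frac1{2r+1}.
\]
We take the expectation for a random variable $\xi\in[0,1]$ with $\mathbb P(\xi>s)=U(st_d,x)$ for $0<s<1$. By
\eqref{eq:rescaled},
\begin{equation}\label{eq:midpoint}
\Big\|u_d-\frac{2t_d}{2r+1}\sum_{k=1}^rU(s_kt_d,\cdot)\Big\|_\infty\le\Big(\frac1{2r+1}+o(1)\Big)t_d .
\end{equation}
The sum has rank at most $r$.

\smallskip\noindent\emph{Lower bound.} Suppose that for infinitely many $d$ there is a $v_d$ of tensor-train rank at most $r$
with $\|u_d-v_d\|_\infty\le\delta t_d$. Fix $N$ and $m$, and let $\cA:=\{1/N,2/N,\dots,1\}$. For $a\in\cA^m$, take the mean of
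$v_d/t_d$ over an axis-parallel cube centered at $x(a)$. We use the same side length for all $a$, chosen so small that
$u_d/t_d$ varies by at most $1/d$ on each cube. These means form an array of tensor-train rank at most $r$.

This rank condition is closed. By \eqref{eq:minlimit}, a subsequence of the arrays therefore converges to an array
$T_m$ as in Lemma~\ref{lem:min}. So $\cA$ is covered by $[0,\delta]$ and $r$ intervals of length $2\delta$. Counting points gives
$N\le\delta N+r(2\delta N+1)$. Letting $N\to\infty$, we obtain $\delta\ge1/(2r+1)$.
\end{proof}

The approximant in \eqref{eq:midpoint} is a composite midpoint rule with $r$ nodes, and by the theorem it is
asymptotically best. In particular, a relative accuracy $\ve$ in all dimensions requires rank at least
$\frac12(\ve^{-1}-1)$.

\begin{remark}
For fixed $1<q<\infty$, rank $C(q)L^2$ gives relative accuracy $\ve$ for $u_d$ in $L_q$, in all dimensions. Indeed,
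\eqref{eq:reflect} and $\|H(t,\cdot)\|_2\le\e^{-\pi^2t}$ imply that $1-C\sqrt t\le\|H(t,\cdot)\|_1\le\e^{-c\sqrt t}$. Hence
$\|u_d\|_q\ge\|u_d\|_1\ge cd^{-2}$ and $\|U(t,\cdot)\|_q\le\e^{-cd\sqrt t/q}$. It thus suffices to integrate over
$c\ve d^{-2}\le t\le C(q)L^2d^{-2}$. This range is covered by $C(q)L$ dyadic intervals. By \eqref{eq:stein} and
Lemma~\ref{lem:gauss}, each of them needs at most $C(q)L$ nodes. The dimension-independent rate for $u_d$ is therefore at
least root-exponential in each of these norms, and no better than first order in the maximum norm.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

For the operator considered here, the independence of $d$ in \cite{DDGS} extends to all reflexive $L_q$ spaces and to
neither endpoint. The curse of dimensionality does not return, however: by Theorem~\ref{thm:main},
$r_q(\ve,d)\le C(L^2+\sqrt d\,L^{3/2})$ for every $q$.

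Three questions are left open. First, for $q>2$ we have not determined $r_q(\ve,d)$ when
$\ve>(\log\min\{d,q\})^{-C_*}$. Second, Lemma~\ref{lem:complex} uses that the data are real, and we make no claim
about the sharp order for complex rank-one data. Third, the use of Ramsey's theorem gives no practical estimate of how
large $d$ must be, in terms of $r$, before the limit in Theorem~\ref{thm:torsion} is approached.

\end{document}
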